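# When Is Peeling Necessary in Graph Clustering?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ailon, Chen and Xu recover small planted clusters by "peeling": solve a convex program, delete the clusters found, and repeat. We ask whether the repetition is needed, or whether one sufficiently strong relaxation would do. For sparse planted partitions we answer this for every list of cluster sizes.

Let $k(s)$ be the number of clusters of size at most $s$, let $N(s)$ be their total size, and let the edge probabilities be $p$ and a fixed fraction of $p$. Peeling succeeds when $k(s)\lesssim ps/\log n$ for all cluster sizes $s$. We prove that the sum-of-squares relaxation of maximum likelihood is exact if and only if, up to constants, $k(N(s))\lesssim ps$ for all such $s$. This threshold is the same at degree $4$ and at degree $n/(pn)^{40}$. Hence two rounds of a basic semidefinite program can succeed where one round of nearly linear degree fails. In an explicit example, every optimal solution of the latter puts vanishing average weight inside the small clusters.

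## 1 Introduction

In the planted partition model, $n$ nodes are split into hidden clusters, and two nodes are joined with probability $p$ inside a cluster and $q<p$ across clusters. Classical guarantees for convex relaxations require all clusters to have size about $\sqrt n$ or more. Ailon, Chen and Xu [2] got around this by iteration. Their trace norm program finds the large clusters and ignores the small ones. Deleting the large clusters lowers the noise level, so the next solve finds smaller ones.

They offer this as a problem that a sequence of convex relaxations can solve and a single one cannot. They prove no lower bound, however, and there is reason to doubt that one holds for strong relaxations. A relaxation that identifies the large clusters might be expected to stop paying for their noise, and so to peel implicitly. Can a high level of the sum-of-squares (SoS) hierarchy always replace two rounds of peeling?

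We show that it cannot, and we determine when it can. Our contributions are as follows.

**(1)** We prove that SoS is not exact if $k(N(s)/C)\ge Cps$ for some cluster size $s$. This holds up to degree $n/(pn)^{40}$, which is nearly linear when the average degree is $n^{o(1)}$. It holds even if the relaxation is told all the cluster sizes.

**(2)** We prove a matching converse. If $k(CN(s))\le ps/C$ for all cluster sizes $s$, then the semidefinite program (SDP) with triangle inequalities is exact. It needs no knowledge of the sizes.

**(3)** With partial observations, peeling can save a factor $\sqrt k$ in the observation rate, where $k$ is the number of clusters. This is the largest possible gap between the two conditions, up to a logarithm.

**(4)** We give an instance that two rounds of peeling solve exactly, and on which every optimal SoS solution dissolves the small clusters.

The quantity $k(N(s))$ arises as follows. A node gains by joining a cluster made of nodes from small clusters only if it has enough neighbors there. This requires its own cluster to have size at most about $N(s)$. In a truly random regrouping of the small clusters, $\ell$ given neighbors would land together with exponentially small probability. SoS can be made to accept a regrouping that is only pairwise independent on each neighborhood, and then the probability can be $1/\ell$. In this way each cluster of size between $s$ and roughly $N(s)$ offers about $s$ extra edges for dissolving a cluster of size $s$. That cluster holds about $ps^2$ edges.

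### 1.1 Previous work

**Peeling.** The method is due to Ailon, Chen and Xu [2, 3], who assume a gap in the cluster sizes. Mukherjee, Peng and Zhang [16] removed this assumption for a spectral method, and Zurek and Chen [21] removed it for a trace-penalized SDP. Our guarantee for peeling is a direct consequence of [21].

**One-shot relaxations.** Mathieu and Schudy [15] analyze the SDP with triangle inequalities for clusters of size $\Omega(\sqrt n)$. Perry and Wein [17] treat a fixed number of unequal clusters of linear size. Jalali et al. [12] allow very small clusters if these are denser than the others. For equal sizes, failure of basic relaxations is proved by Chen and Xu [7] and by Hajek, Wu and Xu [11]. Guo, Fang and Lu [10] find the sharp threshold of the basic SDP for logarithmically many equal clusters, including a regime where its solution has vanishing overlap with the truth. These lower bounds concern basic relaxations and equal sizes, where peeling does not help.

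**Sum-of-squares lower bounds.** We use the pseudo-expectation for expanding linear systems of Grigoriev [9], Schoenebeck [18] and Tulsiani [20]; see [14] for general pairwise independent constraints. The closest work in technique is that of Bhaskara et al. [6], who turn constraints given by small linear codes into gaps for densest subgraph. They build their graph from a constraint system. Our graph is given, and we find the constraint system in its neighborhoods. Jones et al. [13] prove SoS lower bounds for densest subgraph in Erdős–Rényi graphs by a different method.

**Search versus certification.** For the Sherrington–Kirkpatrick model there is conditional hardness of certification [4] and an SoS lower bound [8], although good solutions are believed easy to find. In our setting the exact optimum is found, and the algorithm that finds it consists of two SDPs.

## 2 Notation and Setup

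The set $V=[n]$ is partitioned into clusters $V_1,\dots,V_k$ of sizes $n_1,\dots,n_k$. The cluster of node $u$ has index $\langle u\rangle$. The matrix $K^*$ has $K^*_{uv}=1$ if $\langle u\rangle=\langle v\rangle$, and $0$ otherwise. For real $x>0$ put
$$k(x)=|\{i:n_i\le x\}|,\qquad N(x)=\sum_{i:\,n_i\le x}n_i .$$

The adjacency matrix $A$ has zero diagonal. Edges are independent, with probability $p$ inside clusters and $q=\theta p$ across them. The ratio $\theta\in(0,1)$ is fixed, and everything else may depend on $n$. We write $\Delta=pn$, and "w.h.p." means with probability tending to $1$ as $n\to\infty$. Throughout, $C$ is a sufficiently large integer depending only on $\theta$, and we assume
$$p\,n_{\min}\ge C\log n,\qquad n_{\min}=\min_i n_i. \tag{1}$$

Let $\mathcal Z$ be the set of matrices $Z\in\{0,1\}^{n\times k}$ with row sums $1$ and column sums $n_1,\dots,n_k$. Maximum likelihood maximizes $\langle A,ZZ^\top\rangle$ over $\mathcal Z$.

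For even $D\ge4$, a *pseudo-expectation of degree $D$* is a linear functional $\tilde{\mathbb E}$ on polynomials in $Z$ of degree at most $D$ with three properties. It vanishes on polynomials that vanish on $\mathcal Z$, it has $\tilde{\mathbb E}1=1$, and it has $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le D/2$.

## 3 Results

We compare two one-shot relaxations. Here $J$ is the all-ones matrix.
$$(\mathrm{SOS}_D)\qquad \max\ \langle A,K\rangle\quad\text{s.t. } K=\tilde{\mathbb E}\,ZZ^\top\text{ for a pseudo-expectation of degree }D.$$
$$(\mathrm{TRI})\qquad \max\ \big\langle A-\tfrac{p+q}2J,\,K\big\rangle\quad\text{s.t. } K\succeq0,\ \ K_{uv}\ge0,\ \ K_{uu}=1,\ \ K_{uv}+K_{vw}-K_{uw}\le1 .$$

**Theorem 1.** *Suppose that some cluster size $s$ satisfies*
$$k\big(N(s)/C\big)\ge Cps. \tag{2}$$
*If $4\le D\le n/\Delta^{40}$, then w.h.p. $K^*$ is not an optimal solution of $(\mathrm{SOS}_D)$.*

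(Note: on the feasible set of $(\mathrm{SOS}_D)$, the trace norm and the sum of the entries are constant. So the objective minimized by program (CP1) of [2], with weights $c_1,c_2>0$, equals a constant minus $(c_1+c_2)\langle A,K\rangle$ there. Theorem 1 therefore covers (CP1) with all degree-$D$ constraints added, for every choice of weights.)

The condition cannot be weakened, except in its constants.

**Theorem 2.** *Suppose that every cluster size $s$ satisfies*
$$k\big(CN(s)\big)\le ps/C. \tag{3}$$
*Then w.h.p. $K^*$ is the unique optimal solution of $(\mathrm{TRI})$, and of $(\mathrm{SOS}_D)$ for every $D\ge4$.*

Theorem 2 holds at all densities. Theorem 1 needs $\Delta\le(n/4)^{1/40}$, and we have not optimized this exponent.

For comparison we use the following form of peeling. The absolute constant $b_0$ is that of Lemma 11.

> **Algorithm 1 (Peeling).** Start with $V'=V$ and repeat until $V'$ is empty.
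> 1. Let $A'$ be $A$ restricted to $V'$, with independent Bernoulli$(p)$ diagonal entries. Let $\lambda=b_0\sqrt{p|V'|\log n}+\zeta$, with $\zeta$ uniform on $[0,0.1]$.
> 2. Maximize $\langle A'-\frac{p+q}2J,K\rangle-\lambda\operatorname{tr}K$ over $K\succeq0$ with entries in $[0,1]$. Stop if the solution is zero.
> 3. Output the largest connected components of the support of the solution, and delete them from $V'$.

**Proposition 3.** *(a) W.h.p. $K^*$ is the unique maximizer of $\langle A,K\rangle$ over $\{ZZ^\top:Z\in\mathcal Z\}$.*

*(b) If $k(s)\le ps/(C\log n)$ for every cluster size $s$, then w.h.p. Algorithm 1 recovers all clusters, using one round for each distinct size.*

By part (a), the failure in Theorem 1 is an integrality gap, since maximum likelihood itself is correct.

### 3.1 Partial Observations

In the partial observation model of [2], the edge probabilities $p'>q'>0$ are fixed, each pair is observed with probability $\rho$, and unobserved entries are set to zero. This is our model with $p=\rho p'$ and $\theta=q'/p'$. The results above therefore compare observation rates.

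**Corollary 4.** *Let $\alpha=\max_s k(s)/s$. W.h.p. Algorithm 1 succeeds if $\rho p'\ge C\alpha\log n$, and $(\mathrm{TRI})$ is exact if $\rho p'\ge C^{3/2}\alpha\sqrt k$. Conversely, there is $c=c(\theta)>0$ with the following property. For any integer $h\ge2$, take $Ch$ clusters of size $s$ and $h^2$ clusters of size $hs$. Then the conclusion of Theorem 1 holds whenever $\rho p'\le c\alpha\sqrt k$.*

## 4 An Example

A relaxation that is not exact may still have its optimum close to $K^*$. Here it does not.

**Theorem 5.** *Let $g$ and $s$ be powers of two. Take $g^4$ small clusters of size $s$ and $g^7$ large clusters of size $g^3s$, with $(p-q)s=g^6$. Suppose that $g\ge\log n$ and $4\le D\le n/\Delta^{40}$. Then w.h.p.:*

1. *Algorithm 1 recovers all clusters in two rounds.*
2. *Every optimal solution of $(\mathrm{SOS}_D)$ has average entry $1-o(1)$ over pairs in the same large cluster, and average entry $o(1)$ over pairs in the same small cluster.*

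Here $\Delta=\Theta(g^{16})$. Taking $s=2^{g/2}$ allows $D=n/\operatorname{polylog}n$. Taking $s$ to be a large fixed power of $g$ allows $D=n^{0.99}$, and then both (2) and the peeling condition hold with polynomial slack.

## 5 Discussion

The size of a cluster has to be compared with a count of other clusters, and the two approaches count differently. Peeling counts those of size at most $s$. A one-shot relaxation counts those of size up to $N(s)$. In Theorem 5 the relaxation places almost all nodes of the large clusters correctly, but the few that it moves are enough to pay for dissolving every small cluster. Deleting the large clusters removes this option.

Our lower bounds concern the likelihood objective and the SoS hierarchy. They do not cover other objectives, and they do not exclude a rounding procedure that reads information from the small entries of the solution. We also leave open the threshold for dense graphs and for $q/p\to1$.

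## A Notation and Conventions

We take $n$ large. The spectral norm is $\|\cdot\|$, and $M[S,S']$ denotes a submatrix. Put $W=A-\mathbb EA$ and $\eta=3\sqrt{\log n/(pn_{\min})}\le3/\sqrt C$. By Bernstein's inequality and a union bound, w.h.p.
$$\Big|\sum_{v\in V_j}W_{uv}\Big|\le\eta pn_j\qquad\text{for all }u\text{ and }j. \tag{4}$$
We use (4) throughout.

A polynomial of degree at most $2$ with values in $\{0,1\}$ on $\mathcal Z$ equals its own square there, so its pseudo-expectation is nonnegative. Apply this to $Z_{uj}Z_{vj}$ and to $(Z_{vj}-Z_{uj})(Z_{vj}-Z_{wj})$, and sum over $j$. It follows that every $K$ feasible for $(\mathrm{SOS}_D)$ is nonnegative and satisfies the triangle inequalities. It is also positive semidefinite with unit diagonal, so it is feasible for $(\mathrm{TRI})$. Finally, it has $\langle J,K\rangle=\langle J,K^*\rangle$.

## B Proof of Theorem 1

### B.1 A pseudo-distribution on colorings

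Let $Q=2^a\ge2$ and $\Gamma=\mathbb F_2^a$. A *block* is a set of $Q$ nodes with distinct *names* $\nu(u)\in\Gamma$. Fix $m$ disjoint blocks. A vector of *labels* $\xi\in\Gamma^m$ gives node $u$ of block $b$ the *color* $\xi_b+\nu(u)$. Thus each block has exactly one node of each color. A function of $\xi$ is *$w$-local* if it is a sum of functions that each depend on at most $w$ labels.

Fix also a set $L$ of nodes outside the blocks, partitioned into *bins*. For each $v\in L$ fix an integer $\gamma_v\ge1$ and a power of two $\ell_v\ge Q$. None of these choices depends on $A$. Put $R=\Delta^3$ and $r=n/\Delta^{36}$.

**Proposition 6.** *Fix $\varepsilon\in(0,1)$. Suppose that $\Delta^{40}\le n$, $m\ge1/p$ and $\varepsilon^2qmQ\ge24\log n$. Suppose also that $\gamma_v\ell_v\le(1-\varepsilon)qmQ$ for all $v$, and that $\sum\gamma_v\ell_v\le R$ over each bin. Then w.h.p. we can give each $v\in L$ a collection of $\gamma_v$ groups, each consisting of $\ell_v$ neighbors of $v$, and find a linear functional $\tilde{\mathbb E}$ on functions of $\xi$, such that:*

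1. *The groups of a bin are disjoint, and all their members lie in distinct blocks. We call this set of blocks the scope of the bin.*
2. *$\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}f^2\ge0$ for every $(r/8)$-local $f$.*
3. *On functions of the labels in one scope, $\tilde{\mathbb E}$ is a true expectation. Under it the groups of the bin are colored independently. A group of $v$ is monochromatic in any given color with probability $1/(\ell_vQ)$.*

*Proof.* **Choosing the groups.** Keep each edge inside a cluster with probability $\theta$. The resulting subgraph is $G(n,q)$, and we use only its edges.

Treat the nodes of a bin in order. For $v$, choose a uniformly random sequence of $\gamma_v\ell_v$ distinct blocks among those that contain a neighbor of $v$ and are not yet used by the bin. Take one neighbor from each, and cut the sequence into groups.

We have $Q\le n/m\le\Delta$, so $qQ=o(1)$. Also $R=o(m)$. The number of available blocks is therefore binomial, with mean between $(1-\varepsilon/2)qmQ$ and $qmQ$. By Chernoff's bound it is too small with probability at most $e^{-\varepsilon^2qmQ/8}\le n^{-3}$. So w.h.p. this never happens. If it does, choose the sequence uniformly among all unused blocks. With this convention the scopes are independent, and by symmetry each is uniform given its size.

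**Expansion.** The *excess* of a family of sets is the sum of their sizes minus the size of their union. Shrinking the sets cannot increase it. We claim that w.h.p.
$$\text{any }j\le r\text{ scopes have excess at most }5j/4. \tag{5}$$
Expose the at most $Rj$ elements of $j$ given scopes in turn. Each repeats an earlier one with conditional probability at most $2Rj/m$, and the excess is the number of repeats. With $j'=\lceil5j/4\rceil$, some $j$ scopes violate (5) with probability at most
$$\binom nj\binom{Rj}{j'}\Big(\frac{2Rj}m\Big)^{j'}\le\Big[\frac{en}j\Big(\frac{6\Delta^7j}n\Big)^{5/4}\Big]^j\le\big(26\Delta^{-1/4}\big)^j .$$
The sum over $j\ge1$ is $o(1)$, since $\Delta\to\infty$ by (1).

**The constraints.** Index a group of size $\ell$ by the field $\mathbb F_\ell$, and fix an $\mathbb F_2$-linear surjection $\pi:\mathbb F_\ell\to\Gamma$. Require the coloring of the group to have the form
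$$z\mapsto\pi(\kappa z)+\beta,\qquad \kappa\in\mathbb F_\ell,\ \beta\in\Gamma .$$
This is the standard affine hash family. For uniform $(\kappa,\beta)$ the colors are uniform and pairwise independent, and the group is monochromatic exactly when $\kappa=0$.

For a bin $c$, these requirements define an affine subspace $\mathcal A_c$ of the labelings of its scope. The uniform distribution on $\mathcal A_c$ has the properties in item 3.

For $\sigma\in\Gamma^m$ let $\chi_\sigma(\xi)=(-1)^{\sigma\cdot\xi}$, and let $|\sigma|$ be the number of blocks on which $\sigma$ is nonzero. Let $\mathcal A_c^\perp$ be the space of $\sigma$ supported in the scope of $c$ for which $\chi_\sigma$ is constant on $\mathcal A_c$. Call this constant $\operatorname{sg}_c(\sigma)$. Every other character supported in the scope averages to zero on $\mathcal A_c$. By pairwise independence, every nonzero $\sigma\in\mathcal A_c^\perp$ has $|\sigma|\ge3$.

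**The functional.** This step follows [9, 18, 20]. A *derivation* of $\sigma$ is a family $\tau_c\in\mathcal A_c^\perp$ with sum $\sigma$. Its *length* is the number of nonzero terms, and its *sign* is $\prod_c\operatorname{sg}_c(\tau_c)$.

Suppose $j\le r$ nonzero terms have supports of total size $y\ge3j$ and excess $x$. Then at least $y-2x$ blocks lie in exactly one support. By (5), $y-2x\ge j/2$. Hence a derivation of $\sigma$ of length at most $r$ has length at most $2|\sigma|$.

Call $\sigma$ *derivable* if $|\sigma|\le r/4$ and it has a derivation of length at most $r$, hence at most $r/2$. This derivation is unique, because the sum of two would be a derivation of $0$ of length at most $r$. Define $\tilde{\mathbb E}\chi_\sigma$ to be its sign, and put $\tilde{\mathbb E}\chi_\sigma=0$ if $\sigma$ is not derivable.

On $\{\sigma:|\sigma|\le r/8\}$, the relation "$\sigma+\sigma'$ is derivable" is an equivalence relation, as we see by adding derivations. In the class of $\sigma_0$ we have
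$$\tilde{\mathbb E}\chi_{\sigma+\sigma'}=\tilde{\mathbb E}\chi_{\sigma+\sigma_0}\cdot\tilde{\mathbb E}\chi_{\sigma'+\sigma_0}.$$
So the matrix $(\tilde{\mathbb E}\chi_\sigma\chi_{\sigma'})$ is block diagonal, with positive semidefinite blocks of rank one. This proves item 2.

**Marginals.** Let $\sigma$ be supported in the scope of $c$, so that $|\sigma|\le R\le r/4$. If $\sigma\in\mathcal A_c^\perp$, it is derivable with sign $\operatorname{sg}_c(\sigma)$. It remains to show that no other such $\sigma$ is derivable.

Otherwise its derivation uses $j$ bins other than $c$, with $1\le j\le r/2$. Define $y$ and $x$ for these $j$ supports. The blocks covered exactly once must lie in the scope of $c$. Adding that scope gives $j+1$ sets with excess at least $x+(y-2x)\ge3j-x$. This is at least $3$ for $j=1$, where $x=0$. It is at least $4$ for $j=2$, where $x\le2$, and at least $7j/4$ for $j\ge3$. In each case it exceeds $5(j+1)/4$, contradicting (5). ∎

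We apply the proposition as follows. Let $\Phi:\Gamma^m\to\mathcal Z$ be a map in which each row depends on at most $R$ labels, and let $4\le D\le n/\Delta^{40}$. Since $DR/2\le r/8$, the functional $f\mapsto\tilde{\mathbb E}(f\circ\Phi)$ is a pseudo-expectation of degree $D$. Also, $\tilde{\mathbb E}$ preserves every pointwise inequality involving at most $2R$ labels, because a nonnegative function of these labels is the square of another.

### B.2 Choosing the clusters

Let $H=3\cdot10^4/\theta$, and take $C\ge4H^2$.

**Lemma 7.** *Under (2), there are a cluster $T$ of some size $s$, a power of two $Q\in[H,ps]$, and disjoint sets $S,L\subseteq V\setminus T$ with the following properties. The set $S$ consists of $Qs$ nodes from clusters of size at most $s$. With $s_v=\max\{s,n_{\langle v\rangle}\}$,*
$$s_v\le Qs/H\quad\text{for all }v\in L,\qquad\sum_{v\in L}1/s_v\ge Hps .$$

*Proof.* Suppose first that $N(s)\ge2Hps^2$ for some cluster size $s$. Take $T$ of that size and a power of two $Q\in[H,2H)$. Let $S$ be any $Qs$ nodes outside $T$ from clusters of size at most $s$, and let $L$ be the remaining nodes of those clusters. Then $s_v=s$ on $L$, and $|L|\ge2Hps^2-(2H+1)s\ge Hps^2$.

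Otherwise $N(x)<2Hpx^2$ for all $x>0$. Splitting the sizes into dyadic ranges gives
$$k(x)\le\sum_{j\ge0}\frac{N(x/2^j)}{x/2^{j+1}}\le8Hpx .$$
Take $s$ from (2), and $T$ of that size. At least $Hps$ clusters have size in $(s,N(s)/C]$. Let $L$ be their union. Each of them contributes $1$ to $\sum_v 1/s_v$.

Let $Q$ be the power of two in $\big(N(s)/(4Hs),\,N(s)/(2Hs)\big]$. Then $Q\le ps$ and $Qs/H>N(s)/C>s$. Finally $Qs\le N(s)-s$, so $S$ exists. ∎

### B.3 Constructing the solution

Form $m=\lfloor s/2\rfloor\ge s/3$ blocks. Each has one node of $T$, named $0$, and $Q-1$ nodes of $S$.

For $v\in L$, let $\ell_v$ be the power of two in $[2^7ps_v,\,2^8ps_v)$. By Lemma 7, $Q\le\ell_v\le qmQ/2$. Put
$$\gamma_v=\Big\lfloor\frac{qmQ}{2\ell_v}\Big\rfloor,\qquad w_v=\frac{\gamma_v}{\ell_vQ}.$$
Then
$$\frac{\theta s}{3072\,s_v}\le\frac{qm}{4\ell_v}\le\ell_vw_v\le1 .$$
By Lemma 7 we may discard nodes from $L$ until
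$$8ps^2\le\sum_{v\in L}\ell_vw_v\le9ps^2. \tag{6}$$

Now $\sum_v w_v\le9s/128$, and each $w_v\le1/4$. Pack $L$ greedily into bins of total weight at most $1/2$, all but one of weight at least $1/4$. There are at most $9s/32+1\le s/2$ bins. Give each bin its own *slot*, a node of $T$ outside the blocks.

Since $\ell_v,Q\le\Delta$, each bin has $\sum\gamma_v\ell_v=\sum w_v\ell_v^2Q\le\Delta^3$. The other hypotheses of Proposition 6 hold with $\varepsilon=1/2$, by (1).

Define $\Phi(\xi)$ by making the following disjoint swaps in the true assignment.

- In each block, the node of color $0$ swaps places with the node named $0$, if they differ.
- A group *wins* if it is the only group in its bin that is entirely of color $0$. Its owner $v$ then swaps places with the slot of the bin.

Swaps preserve cluster sizes, so $\Phi(\xi)\in\mathcal Z$. Each row depends on at most $R$ labels. Thus $K=\tilde{\mathbb E}\,\Phi\Phi^\top$ is feasible for $(\mathrm{SOS}_D)$.

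### B.4 Validating the solution

Let $M_u$ indicate that $u$ is swapped. Let $I_{uv}$ indicate that one of $u,v$ owns a winning group containing the other. In that case both are assigned to $T$. So for all $\xi$,
$$(\Phi\Phi^\top)_{uv}-K^*_{uv}\ge I_{uv}-K^*_{uv}(M_u+M_v).$$
This inequality involves at most $2R$ labels. Apply $\tilde{\mathbb E}$ and sum over the edges. By (4), node $u$ has at most $2pn_{\langle u\rangle}$ neighbors in its own cluster. Hence
$$\tfrac12\langle A,K-K^*\rangle\ge\sum_{v\in L}\ell_v\,\tilde{\mathbb E}M_v-\sum_{u\in V}2pn_{\langle u\rangle}\,\tilde{\mathbb E}M_u .$$

Outside $L$, only nodes of $T$ and at most one further node per block are swapped. They contribute at most $3ps^2$ to the last sum.

For $v\in L$ we have $2pn_{\langle v\rangle}\le\ell_v/64$. Item 3 of Proposition 6 and a union bound over the other groups of the bin give $\tilde{\mathbb E}M_v\ge w_v/2$. By (6),
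$$\tfrac12\langle A,K-K^*\rangle\ge\tfrac{63}{128}\cdot8ps^2-3ps^2>0 .\qquad∎$$

## C Proof of Theorem 2

Let $K$ be feasible for $(\mathrm{TRI})$, and write $K_{uv}=\langle x_u,x_v\rangle$. Let $\bar x_i$ be the mean of the $x_u$ over $V_i$. Put $y_u=x_u-\bar x_{\langle u\rangle}$ and $Y_{uv}=\langle y_u,y_v\rangle$. Define
$$e_i=\sum_{u\in V_i}\|y_u\|^2=\frac1{n_i}\sum_{u,v\in V_i}(1-K_{uv}),\qquad b_{ij}=\sum_{u\in V_i,\,v\in V_j}K_{uv}.$$
The next lemma is a primal form of the usual dual certificate; compare [1].

**Lemma 8.** *If (4) holds, then for every real $t$,*
$$\langle A-tJ,K-K^*\rangle\le-(p-t-\eta p)\sum_in_ie_i-(t-q-3\eta p)\sum_{i\ne j}b_{ij}+\langle W,Y\rangle .$$

*Proof.* The matrix $\mathbb EA-tJ$ contributes $-(p-t)\sum_i n_ie_i-(t-q)\sum_{i\ne j}b_{ij}$. It remains to bound $\langle W,K-K^*\rangle$.

For $u,v\in V_i$ we have $K_{uv}-1=Y_{uv}-(\|y_u\|^2+\|y_v\|^2)/2$. Summed against $W$, the last term gives at most $\eta pn_ie_i$, by (4).

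For $u\in V_i$ and $v\in V_j$ with $i\ne j$,
$$K_{uv}=Y_{uv}+\langle x_u,\bar x_j\rangle+\langle\bar x_i,x_v\rangle-\langle\bar x_i,\bar x_j\rangle .$$
The three inner products are nonnegative, and each sums to $b_{ij}$ over $V_i\times V_j$. By (4), each of the three terms gives at most $\eta pb_{ij}$ when summed against $W$. ∎

Call two clusters with $n_j\le n_i$ *far* if $n_i>CN(n_j)$, and *near* otherwise. Every cluster is near itself. We split $\langle W,Y\rangle$ accordingly.

**Near pairs.** Let $M_{uv}=W_{uv}/(p\sqrt{n_{\langle u\rangle}n_{\langle v\rangle}})$ if the clusters of $u$ and $v$ are near, and $M_{uv}=0$ otherwise. Every cluster near $V_j$ has size at most $CN(n_j)$. So for $u\in V_j$, condition (3) gives
$$\sum_v\mathbb EM_{uv}^2\le\frac{k(CN(n_j))}{pn_j}\le\frac1C .$$
Also $|M_{uv}|\le1/(C\log n)$ by (1). By Lemma 9, w.h.p. $\|M\|\le2c_0/\sqrt C$. Since $Y\succeq0$, near pairs contribute at most $(2c_0/\sqrt C)\sum_ipn_ie_i$.

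**Far pairs.** Let $F_i$ be the union of the smaller clusters that are far from $V_i$. Considering the largest of them gives $|F_i|\le n_i/C$. By (4), every $v\in V_i$ has
$$\sum_{u\in F_i}|W_{uv}|\le3pn_i/C .$$

Put $h_v=1-\langle x_v,\bar x_i\rangle$, so that $\sum_{v\in V_i}h_v=e_i$. The triangle inequalities give $|K_{uv}-K_{uw}|\le1-K_{vw}$. Averaging over $w\in V_i$ gives $|\langle x_u,y_v\rangle|\le h_v$ for every $u$. Hence $|Y_{uv}|\le2h_v$, and far pairs contribute at most $(12/C)\sum_ipn_ie_i$.

Now take $t=(p+q)/2$ in Lemma 8. For $C$ large,
$$\langle A-tJ,K-K^*\rangle\le-\frac{p-q}4\Big(\sum_in_ie_i+\sum_{i\ne j}b_{ij}\Big)=-\frac{p-q}4\sum_{u,v}|K_{uv}-K^*_{uv}| .$$
This proves the claim for $(\mathrm{TRI})$. The claim for $(\mathrm{SOS}_D)$ follows from Appendix A. ∎

## D Proofs of Proposition 3 and Corollary 4

**Proposition 3(a).** It suffices to show that $K^*$ uniquely maximizes $\langle A-\frac{p+q}2J,K\rangle$ over all partitions. Given a partition, call $u\in V_i$ *well placed* if its part $U$ has $|U\cap V_i|>\max\{|U|,n_i\}/2$.

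Two well placed nodes share a part exactly when they share a true cluster. So at most $n^{2j}$ partitions have exactly $j$ nodes that are not well placed. Each such node is in at least $n_{\min}/2$ pairs on which the partition disagrees with the truth. There are thus $d\ge jn_{\min}/4$ disagreeing pairs.

Half the change in objective is a sum of $d$ independent terms, each with mean $-(p-q)/2$, variance at most $p$ and range of length $1$. By Bernstein's inequality it is nonnegative with probability at most $e^{-c'pd}$, where $c'=c'(\theta)>0$. By (1), $\sum_{j\ge1}n^{2j}e^{-c'pjn_{\min}/4}=o(1)$. ∎

**Proposition 3(b).** For each cluster size $s$, apply Lemma 11 to the union of the clusters of size at most $s$. These sets do not depend on $A$, so w.h.p. the conclusion holds for all of them.

Since $N(s)\le sk(s)\le ps^2/(C\log n)$, all clusters of size $s$ appear as all-ones blocks. They are the largest components, so the algorithm deletes exactly these. Induction on decreasing $s$ completes the proof. ∎

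**Corollary 4.** The first claim is Proposition 3(b). For the second, note that
$$k(CN(s))\le\alpha CN(s)\le C\alpha s\,k(s),\qquad k(CN(s))\le k\le\alpha s\,k/k(s).$$
The geometric mean gives $k(CN(s))\le\alpha s\sqrt{Ck}$, which implies (3). In the last instance, $k(N(s)/C)\ge h^2$ and $\alpha\sqrt k=\Theta(h^2/s)$. So (2) holds if $c$ is small. ∎

## E Proof of Theorem 5

Item 1 follows from Proposition 3(b), since $k(s)=g^4$, $k(g^3s)\le2g^7$ and $ps\ge g^6$.

For item 2, let $S$ and $L$ be the unions of the small and the large clusters. Then $|S|=g^4s$, $|L|=g^{10}s$ and $\eta=o(1)$. Put
$$\Lambda=\frac{q|L|}{2g^9}=\Theta(g^7).$$
For feasible $K$, let $e_\flat$ and $e_\sharp$ be the sums of the $e_i$ over small and large clusters. The two averages in the theorem are $1-e_\sharp/|L|$ and $1-e_\flat/|S|$. We show that the optimum exceeds the value of $K^*$ by at least about $\Lambda|S|$, while any feasible $K$ exceeds it by at most about $\Lambda e_\flat$.

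### E.1 A lower bound on the optimum

Fix $\varepsilon\in(0,1)$. Let $Q=g^4$, and index the small clusters by $\Gamma$. Form $m=s-s/g$ blocks, each with one node from every small cluster, named by the index of that cluster.

Split $L$ into $s/g$ bins of $g^{11}$ nodes, each inside one large cluster. Give each bin its own slot in every small cluster, using the nodes outside the blocks. For all $v\in L$ take
$$\ell_v=\ell=2g^9,\qquad\gamma_v=\gamma=\lfloor(1-\varepsilon)qmQ/\ell\rfloor=\Theta(g).$$
A scope has size $O(g^{21})\le\Delta^3$, so Proposition 6 applies.

Define $\Phi(\xi)$ as follows. Every block node goes to the small cluster indexed by its color. A group of $v$ *wins with color $\beta$* if it is monochromatic in $\beta$, no other group in its bin is monochromatic in $\beta$, and no other group of $v$ is monochromatic. In that case $v$ swaps places with its bin's slot in cluster $\beta$. These swaps are disjoint, so $K=\tilde{\mathbb E}\,\Phi\Phi^\top$ is feasible.

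A monochromatic group fails to win with conditional probability at most $g^{11}\gamma/(\ell Q)+\gamma/\ell=o(1)$. For a slot or a node of $L$, let $M_u$ indicate that it is swapped. Then
$$\mu:=\sum_{v\in L}\tilde{\mathbb E}M_v=(1-o(1))\,|L|\gamma/\ell=\Theta(g^2s).$$

We bound the contributions of four disjoint sets of edges to $\frac12\langle A,K-K^*\rangle$. All other edges contribute nonnegatively.

- Edges from owners to members of their groups contribute at least $\ell\mu$.
- Edges inside large clusters contribute at least $-(1+\eta)pg^3s\,\mu$.
- Edges inside small clusters contribute at least $-ps|S|=-o(g^9\mu)$.
- Consider edges between a slot $w$ and a node $v$ of the large cluster containing the bin of $w$. Here $(\Phi\Phi^\top)_{wv}\ge M_w-M_v$. Each slot has at least $(q-\eta p)g^3s$ such edges. The bins of one large cluster have $s/g^4$ slots, so by Chernoff's bound w.h.p. each $v$ has $O(g^2)$ such edges. Since $\sum_wM_w=\sum_{v\in L}M_v$, these edges contribute at least $\big((q-\eta p)g^3s-O(g^2)\big)\mu$.

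Since $(p-q)g^3s=g^9=\ell/2$, the total is at least $(1-o(1))\ell\mu/2$. Thus
$$\langle A,K-K^*\rangle\ge(1-o(1))|L|\gamma\ge(1-\varepsilon-o(1))\,\Lambda|S|. \tag{7}$$

### E.2 An upper bound for every feasible solution

**Norms.** By Lemma 9, w.h.p.
$$\|W[L,L]\|=O(g^8),\qquad\|W[S,S]\|=O(g^5),\qquad\omega':=\max_{i\text{ large}}\|W[V_i,S]\|=O(g^5).$$
We also need
$$\omega^2:=\|W[L,S]\|^2\le(1+o(1))\,q|L|=O(g^{16}).$$
To see this, note that the rows of $W[L,S]$ are independent, with second moment matrices at most $qI$. By (4) their squared norms are at most $3p|S|=O(g^{10})$. Replace any longer row by zero, and apply Lemma 10 with $\delta=1/g$.

**Reduction to the cross term.** Let $K=\tilde{\mathbb E}ZZ^\top$ be any feasible solution. Let $\bar Z_{uj}$ be $Z_{uj}$ minus the mean of column $j$ over the true cluster of $u$. Then $Y=\tilde{\mathbb E}\bar Z\bar Z^\top$. Use Lemma 8 with $t=q+3\eta p$, and recall that $\langle J,K-K^*\rangle=0$. This gives
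$$\langle A,K-K^*\rangle\le-(1-o(1))g^9e_\sharp+O(g^5)|S|+2X, \tag{8}$$
where
$$X=\sum_j\sum_{v\in L,\,u\in S}W_{vu}\,\tilde{\mathbb E}\bar Z_{vj}\bar Z_{uj}.$$

Call column $j$ small or large according to $n_j$. Let $z_v=\sum_{j\text{ small}}Z_{vj}$. For large $i$, let $f_i$ be the mean of $z_v$ over $V_i$, and put $\mu'=\sum_{i\text{ large}}n_i\tilde{\mathbb E}f_i$. On $\mathcal Z$, both $f_i$ and $1-f_i$ are sums of squares of linear polynomials. We use three facts.

(a) *$\mu'\le2e_\sharp$.* For $v$ in a large cluster $V_i$, row $v$ of $K$ sums to $n_i-(n_i-s)\tilde{\mathbb E}z_v$. Since $K\ge0$, this gives $e_i\ge(n_i-s)\tilde{\mathbb E}f_i$.

(b) *$n_i\tilde{\mathbb E}f_i(1-f_i)^2\le n_i\tilde{\mathbb E}f_i(1-f_i)\le e_i/2$.* The first inequality holds because $f_i^2(1-f_i)$ is a sum of squares of quadratics. For the second, the quadratic $1-(ZZ^\top)_{vw}-(z_v-z_w)^2$ takes values in $\{0,1\}$ on $\mathcal Z$. Sum its pseudo-expectation over $v,w\in V_i$.

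(c) *For all $i$ and $j$, the polynomial $\sum_{v\in V_i}(Z_{vj}-\bar Z_{vj}^2)$ is the square of a linear polynomial on $\mathcal Z$.* It equals $(\sum_{v\in V_i}Z_{vj})^2/n_i$.

We split $X$ into three parts. The first comes from the large columns. In the small columns we write $\bar Z_{vj}=(1-f_i)\bar Z_{vj}+f_i\bar Z_{vj}$ for $v\in V_i$, which gives the other two. The Cauchy–Schwarz inequality holds for $\tilde{\mathbb E}$ on polynomials of degree at most $2$.

**Large columns.** On $\mathcal Z$, the number of nodes of $S$ in large columns equals the number of nodes of $L$ in small columns. So (c) gives $\sum_{j\text{ large}}\sum_{u\in S}\tilde{\mathbb E}\bar Z_{uj}^2\le\mu'$. By (a), this part is at most $\omega\sqrt{e_\sharp\mu'}=O(g^8)e_\sharp$.

**Small columns, factor $1-f_i$.** By (c) and (b), this part is at most
$$\omega\Big(e_\flat\sum_{i\text{ large}}n_i\,\tilde{\mathbb E}f_i(1-f_i)^2\Big)^{1/2}\le\omega\sqrt{e_\flat e_\sharp/2}.$$

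**Small columns, factor $f_i$.** Let
$$P_i=\sum_{j\text{ small}}\ \sum_{v\in V_i,\,u\in S}W_{vu}\bar Z_{vj}\bar Z_{uj}.$$
By the norm bound and (c), the polynomial $\omega'(n_i+|S|)/2-P_i$ is a sum of squares of linear polynomials on $\mathcal Z$. Multiplying by $f_i$ gives $\tilde{\mathbb E}f_iP_i\le\omega'|S|\,\tilde{\mathbb E}f_i$. Since $|S|=gn_i$, this part is at most $\omega'g\mu'=O(g^6)e_\sharp$.

**Conclusion.** Substituting in (8),
$$\langle A,K-K^*\rangle\le-(1-o(1))g^9e_\sharp+\omega\sqrt{2e_\flat e_\sharp}+O(g^5)|S|. \tag{9}$$
Maximizing the right side over $e_\sharp\ge0$ gives
$$\langle A,K-K^*\rangle\le(1+o(1))\Lambda e_\flat+o(\Lambda|S|),$$
uniformly in $K$. By (7), every optimal $K$ has $e_\flat\ge(1-\varepsilon-o(1))|S|$. As $\varepsilon$ is arbitrary, its average over the small clusters is $o(1)$.

Finally, the left side of (9) is nonnegative at an optimum, and $e_\flat\le|S|$. This forces $e_\sharp=O(|S|/g^2)=o(|L|)$. ∎

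## F Technical Lemmas

**Lemma 9** ([5, Corollary 3.12 and Remark 3.13]). *There is an absolute constant $c_0$ such that the following holds. Let $M$ be symmetric of dimension at most $n$, with independent centered entries on and above the diagonal. If $|M_{uv}|\le b$ and $\sum_v\mathbb EM_{uv}^2\le\sigma^2$ for all $u$, then $\|M\|\le c_0(\sigma+b\sqrt{\log n})$ with probability at least $1-n^{-3}$.*

**Lemma 10** (matrix Chernoff bound, [19, Theorem 1.1]). *Let $X_v$ be independent positive semidefinite matrices of dimension at most $n$, with $\|X_v\|\le b$ and $\sum_v\mathbb EX_v\preceq\mu_0I$. For $0<\delta\le1$,*
$$\Pr\Big[\Big\|\sum_vX_v\Big\|\ge(1+\delta)\mu_0\Big]\le n\,e^{-\delta^2\mu_0/(3b)} .$$

**Lemma 11** (Zurek and Chen [21, Theorem 2]). *There is an absolute constant $b_0$ such that the following holds. Let $V'$ be a fixed union of clusters with $p|V'|\ge\log n$. With probability $1-O(n^{-3})$, the program in step 2 of Algorithm 1 has a unique solution. This solution is block diagonal with respect to the true clusters, and each diagonal block is zero or entrywise positive. The block of $V_i$ is all ones if $(p-q)n_i\ge3b_0\sqrt{p|V'|\log n}$.*
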